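# Technical Report: Sharp Query Thresholds for Connected Subgraph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chen's Graph-IHT and Graph-GHTP minimize a well-conditioned cost over vectors supported on a connected $k$-node subgraph of an $n$-node graph. Their guarantee is geometric convergence down to an error floor. For ordinary sparsity, enlarging the support by a constant factor removes such a floor and keeps the rate. We show that this fails when the support must stay connected.

Fix the conditioning parameter $\delta\in(0,1)$, a target fraction $\gamma<1$ of the optimal decrease in cost, and any sufficiently large constant enlargement factor. Assume $n\ge k^6$. Let $\gamma_L=(T_L(1/\delta)-1)/(T_L(1/\delta)+1)$, where $T_L$ is the Chebyshev polynomial. One gradient suffices for $\gamma<\gamma_1$, while general costs need $\Theta(n/k)$ first-order queries in the worst case for $\gamma>\gamma_1$. For least squares accessed through matrix-vector products, the worst-case complexity is $\Theta(\log n)$ for $\gamma_1<\gamma<\gamma_2=1-\delta^2$, and $\Theta(k\log n)$ for $\gamma>\gamma_2$. On the path there are infinitely many thresholds: for $\gamma_L<\gamma<\gamma_{L+1}$, the complexity is $k^{1-1/L}$ up to a factor $O(\log n)$. The lower bounds are unconditional and cover adaptive randomized algorithms.

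## I. Introduction

Locating an outbreak, a traffic jam or a contaminated region in a network $G$ leads to the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. }\operatorname{supp}(x)\text{ lies in a connected set of at most }k\text{ nodes}.\tag{1}$$

Zhou and Chen [1] study (1) under weak restricted strong convexity (WRSC). When their contraction factor is below one, their Theorem III.5 gives, for feasible $x$ and after logarithmically many iterations,

$$\|\hat x-x\|\le c\,\|\nabla_I f(x)\|.\tag{2}$$

Here $I$ is the connected set of at most $8k$ nodes on which the gradient is largest. The right side is an error floor. It need not be small even at the minimizer of (1), for instance when the data contain a second active region.

For ordinary sparsity, hard thresholding with a constant-factor larger support reaches the optimal $k$-sparse value at a geometric rate [7], [8]. It is natural to seek the same improvement of (2). We show that connectivity prevents it, however small the WRSC constant $\delta>0$ is and however large the constant enlargement is.

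We ask for a fraction $\gamma$ of the optimal decrease in cost. The relevant thresholds are

$$\gamma_L=\frac{T_L(1/\delta)-1}{T_L(1/\delta)+1},\qquad \gamma_1=\frac{1-\delta}{1+\delta},\quad \gamma_2=1-\delta^2,\quad \gamma_L\uparrow1.$$

Table I gives the resulting query complexities. It assumes fixed $\delta,\gamma\in(0,1)$, a sufficiently large fixed enlargement factor, and $n\ge k^6$. The notation $\tilde\Theta$ hides powers of $\log n$.

**Table I.** First-order queries for general costs, and matrix-vector products for least squares.

| Cost and ratio | Path | Square grid | Worst graph |
|---|---|---|---|
| Any cost, $\gamma<\gamma_1$ | $1$ | $1$ | $1$ |
| General cost, $\gamma>\gamma_1$ | $\Theta(n/k)$ | $\Theta(n/k^2)$ | $\Theta(n/k)$ |
| Least squares, $\gamma_1<\gamma<\gamma_2$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Least squares, $\gamma_L<\gamma<\gamma_{L+1}$, $L\ge2$ | $\tilde\Theta(k^{1-1/L})$ | $\tilde\Theta(k)$ | $\Theta(k\log n)$ |

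Under these assumptions, our contributions are as follows.

- **The floor is necessary.** On the path, objective error $c\|\nabla_If(x^*)\|^2$ with fixed $c<\delta/(1-\delta^2)$ requires $\Omega(n/k)$ queries. This holds even for globally smooth and strongly convex costs.
- **A reduction from products to samples.** On our least-squares instances, adaptive products with the design matrix and its transpose can be simulated from independent samples of a single block of columns.
- **Exact thresholds.** We locate the jumps in Table I exactly. The path has infinitely many, whereas the grid is already nearly as hard as possible just above $1-\delta^2$.

Section II fixes the model and Section III proves the upper bounds. Section IV gives the lower bound for general costs and the reduction, which Section V applies to specific graphs. Sections VI and VII discuss related work and limitations.

## II. Problem Formulation

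The graph $G$ is connected and known to the algorithm, and $k\ge2$. Let $\mathbb M(G,s)$ be the family of connected sets with at most $s$ nodes. A vector is *$s$-connected* if its support lies in such a set. We write $x_S$ for the restriction of $x$ to $S$. Let $N(R)$ be the largest number of nodes at pairwise distance at least $R$.

### A. Two standard tools

**Head approximation** [2]. Given $g$, one can find in polynomial time a connected set $\mathrm H(g)$ of at most $2k+1$ nodes such that $\|g_{\mathrm H(g)}\|^2\ge\frac1{14}\|g_S\|^2$ for all $S\in\mathbb M(G,k)$.

For a node $r$, apply this procedure inside the ball of radius $2k$ around $r$, and join its output to $r$ by a shortest path. The resulting set $\mathrm H_r(g)$ is connected, contains $r$, and has at most $5k$ nodes. It satisfies the same inequality for all $S\in\mathbb M(G,k)$ inside the ball.

**Gaussian embedding** [12]. Fix $P$ subspaces of dimension at most $d$, and let $0<\eta<1$. Let $Z$ be a standard Gaussian matrix with $q\ge C\eta^{-2}(d+\log P)$ rows. With probability at least $0.99$, every $y$ in these subspaces satisfies $\|Zy\|^2/q\in(1\pm\eta)\|y\|^2$.

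### B. Problem statement

We rescale the WRSC condition of [1] so that its parameter $\xi$ equals one.

**Definition II.1.** A differentiable $f$ is *$\delta$-WRSC on $S$* if, for all $x,y$ supported in $S$,

$$\|x-y-\nabla_Sf(x)+\nabla_Sf(y)\|\le\delta\|x-y\|.$$

Equivalently, $f$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth on $\mathbb R^S$.

Let $F(x)=f(0)-f(x)$. Let $x^*$ solve (1), with support in $S^*\in\mathbb M(G,k)$, and put $\mathrm{OPT}=F(x^*)$.

**Definition II.2.** A *$(\gamma,t)$-solution* is a $tk$-connected vector $\hat x$ with $F(\hat x)\ge\gamma\,\mathrm{OPT}$.

An algorithm is promised that $f$ is $\delta$-WRSC on every set in $\mathbb M(G,tk)$. It must return a $(\gamma,t)$-solution with probability at least $2/3$. We use two query models.

1. For a general cost, a query at any $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$.
2. For $f(x)=\frac12\|Ax-b\|^2$, the vector $b$ is known and a query returns a product $Ax$ or $A^{\mathsf T}y$. A gradient costs at most two products.

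Computation between queries is free. Implied constants depend on $\delta,\gamma,t$ and $L$.

The upper bounds use WRSC only on connected sets. The hard instances satisfy it on *all* sets of $tk$ nodes, so the lower bounds hold under that stronger promise too.

## III. Algorithms

### A. Algorithm Local-Greedy

Let $\mathcal N$ be a maximal set of nodes at pairwise distance at least $k$. We run the following procedure for each $r\in\mathcal N$.

> **Algorithm 1: Local-Greedy$(r,s)$**
> 1. Set $U\leftarrow\{r\}$ and $x\leftarrow0$.
> 2. Repeat Lines 3 and 4 $s$ times.
> 3. Set $g\leftarrow-\nabla f(x)$ and $U\leftarrow U\cup\mathrm H_r(g_{U^c})$.
> 4. Set $x\leftarrow x+g_U/(1+\delta)$.
> 5. Return $x$ and $U$.

Some $r^*\in\mathcal N$ lies at distance less than $k$ from $S^*$. In that run, $S^*$ lies in the ball used by $\mathrm H_{r^*}$, and $U\cup S^*$ lies in a connected set of at most $(5s+2)k$ nodes. We always take $t\ge5s+2$.

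### B. Theoretical analysis

**Theorem III.1.** For $\delta,\gamma\in(0,1)$ there is $t_0$ such that, for $t\ge t_0$, the following numbers of queries suffice to find a $(\gamma,t)$-solution.

- (a) For any cost, $O(N(k))$.
- (b) For any cost and $\gamma<\gamma_1$, one.
- (c) For least squares, $O(k\log n)$.
- (d) For least squares and $\gamma<\gamma_2$, $O(\log n)$.
- (e) For least squares on the path and $\gamma<\gamma_{L+1}$ with $L\ge1$, $O(k^{1-1/L}\log n)$.

*Proof.* Throughout, $\eta>0$ is a sufficiently small constant.

(a) Consider one iteration at $r^*$, and let $U'$ be the updated set. The head guarantee and strong convexity give

$$\|g_{U'}\|^2\ge\tfrac1{14}\|g_{U\cup S^*}\|^2\ge\tfrac{2(1-\delta)}{14}\big(f(x)-f(x^*)\big).$$

Line 4 decreases $f$ by at least $\|g_{U'}\|^2/(2(1+\delta))$. After $s$ iterations, therefore, $f(x)-f(x^*)\le(1-\gamma_1/14)^s\,\mathrm{OPT}$. Take $s=\lceil14\gamma_1^{-1}\ln\frac1{1-\gamma}\rceil$ and return the best of all runs.

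(b) Omit Line 4 and take $s=\lceil14/\eta^2\rceil$. Only $g=-\nabla f(0)$ is queried. For least squares this is the single product $A^{\mathsf T}b$.

Let $U_r$ be the final set at $r$, and put $v_r=g_{U_r}$. Write $U=U_{r^*}$ and $v=v_{r^*}$. Each iteration at $r^*$ collects squared mass at least $\frac1{14}\|g_{S^*\setminus U}\|^2$, so

$$\|g_{S^*\setminus U}\|\le\eta\|v\|.\tag{3}$$

Hence $\mathrm{OPT}\le(1+\eta^2)\|v\|^2/(2(1-\delta))$. The longest $v_r$, divided by $1+\delta$, has $F\ge\|v\|^2/(2(1+\delta))$. The ratio is at least $\gamma_1/(1+\eta^2)$.

(c) Here $F(x)=g^{\mathsf T}x-\frac12\|Ax\|^2$ with $g=A^{\mathsf T}b$. Use $q$ products to form a Gaussian sketch $M=ZA/\sqrt q$, and put

$$\tilde F(x)=g^{\mathsf T}x-\frac{\|Mx\|^2}{2(1-\eta)},\qquad\beta=\frac{1-\eta}{1+\eta}.$$

Whenever $\|Mx\|^2\in(1\pm\eta)\|Ax\|^2$,

$$\tilde F(x)\le F(x)\quad\text{and}\quad\tilde F(\beta x)\ge\beta F(x).\tag{4}$$

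With $q=O(k\log n)$, this holds for all $tk$-sparse vectors with probability $0.99$. The known cost $-\tilde F$ is then $\frac{1+\delta}2$-WRSC on $\mathbb M(G,tk)$. Apply (a) to it with ratio $\sqrt\gamma$. This needs no further queries and gives ratio $\beta\sqrt\gamma\ge\gamma$ for $F$.

(d) Use the vectors from (b). Let $W=U\cup S^*$, and let $K=A_W^{\mathsf T}A_W$ be the Gram matrix of the columns in $W$. Its spectrum lies in $[1-\delta,1+\delta]$. By (3) and the Kantorovich inequality,

$$2\,\mathrm{OPT}\le g_W^{\mathsf T}K^{-1}g_W\le\Big(1+\frac\eta{\sqrt{\gamma_1}}\Big)^2v^{\mathsf T}K^{-1}v\le\frac{(1+\eta/\sqrt{\gamma_1})^2}{1-\delta^2}\cdot\frac{\|v\|^4}{\|Av\|^2}.$$

(If $v=0$, then $\mathrm{OPT}=0$.) The last fraction is twice the maximum of $F$ on the line through $v$. A sketch with $q=O(\log n)$ gives (4) on the lines through all the $v_r$. Return the maximizer of $\tilde F$ over these lines.

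(e) We use the polynomial estimation idea of Kong and Valiant [14]. Define

$$\rho_L=\frac1{T_L(1/\delta)},\qquad p_L(\lambda)=\frac{1-\rho_LT_L((1-\lambda)/\delta)}\lambda.\tag{5}$$

Then $p_L$ is a polynomial of degree $L-1$, and $|\lambda p_L(\lambda)-1|\le\rho_L$ on $[1-\delta,1+\delta]$.

For an interval $W$ of $k$ nodes, put $v=g_W$ and $K=A_W^{\mathsf T}A_W$. The maximum of $2F$ on $W$ is $v^{\mathsf T}K^{-1}v$. The quantity $v^{\mathsf T}p_{L+1}(K)v$ approximates it with relative error $\rho_{L+1}$.

Take $L$ independent sketches with $q$ rows each. Their Gram matrices on $W$ are $K+E_1,\dots,K+E_L$. For fixed $y,z$, the Gaussian fourth-moment formula gives

$$\mathbb E(y^{\mathsf T}E_iz)^2\le8\|y\|^2\|z\|^2/q,\qquad\mathbb E\|E_iz\|^2\le8k\|z\|^2/q.$$

For $i\le L$, estimate $v^{\mathsf T}K^iv$ by $v^{\mathsf T}(K+E_1)\cdots(K+E_i)v$. By independence, a term with $j\ge1$ error factors has second moment $O(\|v\|^4k^{j-1}/q^j)$. For $q=\lceil Ck^{1-1/L}\rceil$, this is $O(\|v\|^4/C)$.

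For large $C$, we thus estimate $v^{\mathsf T}K^{-1}v$ with relative error $\rho_{L+1}+\eta$ with probability $0.9$. Medians of $O(\log n)$ repetitions do so for all intervals at once. The interval with the largest estimate has optimal value at least

$$\frac{1-\rho_{L+1}-\eta}{1+\rho_{L+1}+\eta}\,\mathrm{OPT}.$$

This ratio exceeds $\gamma$. A constant number of gradient steps on that interval finishes the algorithm. ∎

*Remark.* Suppose that $s$ connected components are allowed and WRSC holds on all sets of $tk$ nodes. Run Algorithm 1 once, starting from $U=\emptyset$ and using $\mathrm H$ in place of $\mathrm H_r$. The proof of (a) gives ratio $\gamma$ with $s=O(1)$ gradients. The lower bounds below are therefore caused by requiring a single component.

## IV. Lower Bounds

### A. General cost functions

**Theorem IV.1.** Let $\gamma_1<\gamma<1$ and $t\ge1$. On every connected graph, finding a $(\gamma,t)$-solution requires at least

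$$\tfrac1{16}(\gamma-\gamma_1)^2\big(\tfrac23N(tk)-1\big)$$

first-order queries. This holds even for costs that are $\delta$-WRSC on the whole node set.

*Proof.* Choose $N=N(tk)$ nodes at pairwise distance at least $tk$, and label them $1,\dots,N$. A $tk$-connected vector is nonzero on at most one of them. Let $g$ be their indicator vector, and set

$$\omega=\frac{\gamma-\gamma_1}4,\qquad\sigma=\frac{2\delta}{1+\omega},\qquad\Lambda=1-\delta+\sigma.$$

Define

$$f_0(x)=\frac\Lambda2\|x\|^2-g^{\mathsf T}x,\qquad f_j(x)=f_0(x)-\frac\sigma2\big(x_j-\omega\|x\|\big)_+^2.$$

The function $f_j$ is $C^1$. Its value and gradient agree with those of $f_0$ outside the open convex cone $\mathcal C_j=\{x_j>\omega\|x\|\}$. Inside the cone, with $u=x/\|x\|$,

$$\nabla^2f_j=\Lambda I-\sigma(e_j-\omega u)(e_j-\omega u)^{\mathsf T}+\sigma\omega(u_j-\omega)(I-uu^{\mathsf T}).$$

There $\|e_j-\omega u\|\le1$, so the spectrum lies in $[\Lambda-\sigma,\Lambda+\sigma\omega]=[1-\delta,1+\delta]$. Integrating along lines shows that $f_j$ is globally $\delta$-WRSC.

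On the positive $j$-th axis the curvature is $\Lambda'=\Lambda-\sigma(1-\omega)^2$, so $\mathrm{OPT}\ge1/(2\Lambda')$. A $tk$-connected vector with $x_j=0$ has $F(x)\le1/(2\Lambda)$. Moreover,

$$\frac{\Lambda'}\Lambda\le1-(1-\gamma_1)\frac{(1-\omega)^2}{1+\omega}\le\gamma_1+3\omega<\gamma.$$

Every $(\gamma,t)$-solution for $f_j$ must therefore use node $j$.

Fix the coins of a $Q$-query algorithm and run it on $f_0$. Each query lies in fewer than $\omega^{-2}$ cones. The run on $f_j$ is thus identical for all but $Q/\omega^2$ indices $j$, and its output is correct for at most one of the remaining indices. Averaging over $j$ and the coins gives $Q/\omega^2+1\ge2N/3$. ∎

The same bound holds if exact minimization over a chosen support $\Psi$, as in Graph-GHTP, counts as one query. The answer for $f_0$ is $g_\Psi/\Lambda$. Unless this point lies in $\mathcal C_j$, it is also the answer for $f_j$.

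For $k\le\sqrt n$, both $N(k)$ and $N(tk)$ are $\Theta(n/k)$ on the path and $\Theta(n/k^2)$ on the square grid. Packing disjoint balls gives $N(k)=O(n/k)$ on every connected graph. This proves the second row of Table I.

**Corollary IV.2.** Fix $t\ge8$ and $0\le c<\delta/(1-\delta^2)$, and suppose $N(tk)\ge2$. Finding a $tk$-connected $\hat x$ with

$$f(\hat x)\le f(x^*)+c\|\nabla_If(x^*)\|^2$$

requires $\Omega(N(tk))$ first-order queries, even for globally $\delta$-WRSC costs. The implied constant depends on $c$ and $\delta$.

*Proof.* The gradient of $f_j$ at $e_j/\Lambda'$ is $e_j-g$. It vanishes on every feasible set containing $j$, so $x^*=e_j/\Lambda'$ and $\|\nabla_If_j(x^*)\|=1$. An output that misses $j$ has error at least $1/(2\Lambda')-1/(2\Lambda)$. This tends to $\delta/(1-\delta^2)$ as $\omega\to0$. Repeat the counting argument with a small fixed $\omega$. ∎

### B. Least squares

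A quadratic cannot be modified inside a cone alone. We instead hide the best region in the covariance of a Gaussian design.

**Definition IV.1.** A *planting* consists of $N$ node sets $V_1,\dots,V_N$, called blocks, and two distributions $\Pi_0,\Pi_1$ on symmetric $d\times d$ matrices $\Gamma$. The blocks lie at pairwise distance at least $tk$, and each is identified with $[d]$. The first node of a block is its *root*, with unit vector $e$. There must be constants $\delta'<\delta$ and $\mu_0,\mu_1>0$, independent of $n$ and $k$, such that $\mu_0/\mu_1<\gamma$ and:

1. The spectrum of $\Gamma$ lies in $[1-\delta',1+\delta']$.
2. Under $\Pi_i$, we have $e^{\mathsf T}\Gamma^{-1}e=\mu_i$.
3. Under $\Pi_1$, the vector $\Gamma^{-1}e$ is $k$-connected when placed in any block.

Let $\mathcal P_i^q$ be the law obtained by drawing $\Gamma\sim\Pi_i$ and then $q$ independent samples from $\mathsf N(0,\Gamma)$. An *$\alpha$-test on $q$ samples* is a randomized test that accepts with probability at least $1/2$ under $\mathcal P_1^q$ and at most $3\alpha$ under $\mathcal P_0^q$.

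**Theorem IV.3.** Suppose that $Q\ge1$ products suffice to find a $(\gamma,t)$-solution for every least-squares cost that is $\delta$-WRSC on all sets of $tk$ nodes. Let $0<\alpha\le1/10$. Then every planting with

$$N\ge C\alpha^{-3}Q^2k\log n$$

has an $\alpha$-test on $Q$ samples. The constant $C$ depends only on $\delta,\gamma,t,\delta',\mu_0,\mu_1$.

The proof uses a simulation lemma. For $0\le j\le N$, define a law $\mathbb P_j$ as follows. Draw independent matrices $\Gamma_1,\dots,\Gamma_N$, using $\Pi_1$ for block $j$ and $\Pi_0$ for the others. Under $\mathbb P_0$ all blocks use $\Pi_0$. Let $\Sigma$ be block diagonal with these blocks, and equal to the identity on the remaining nodes. Let $B$ have $m$ independent $\mathsf N(0,\Sigma)$ rows.

**Lemma IV.4.** Suppose that an algorithm makes $Q$ products with $B$ or $B^{\mathsf T}$ and returns an index $\hat\jmath$ with $\frac1N\sum_{j\ge1}\mathbb P_j(\hat\jmath=j)\ge0.6$. If $0<\alpha\le1/10$ and $N\ge C_\delta\, mQ^2/\alpha^3$, then there is an $\alpha$-test on $Q$ samples.

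*Proof.* We may assume that the right queries are orthonormal, and likewise the left queries. Let $X$ and $Y$ be the matrices of right and left queries made so far. Let $X_{(j)}$ consist of the rows of $X$ in $V_j$.

*Step 1: a stopping rule.* Put $\ell=Q/(\alpha N)$. The *$j$-th stopped run* halts before any query that would make $\|X_{(j)}\|_F^2>\ell$. It accepts if it halts in this way or outputs $j$.

Choose $j\in[N]$ uniformly. Under $\mathbb P_j$, the acceptance probability is at least $0.6$. Under $\mathbb P_0$, the full run is independent of $j$ and satisfies $\sum_j\|X_{(j)}\|_F^2\le Q$. The acceptance probability is then at most $\alpha+1/N\le2\alpha$.

It remains to simulate the $j$-th stopped run within total variation $\alpha$, using $Q$ samples from $\mathsf N(0,\Gamma_j)$. The test draws the other blocks itself. For the analysis, fix $j$, all block covariances, and the algorithm's coins.

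*Step 2: whitening.* Let $\Sigma_\circ$ be $\Sigma$ with block $j$ replaced by the identity. This matrix is known to the test, so we may work with $B\Sigma_\circ^{-1/2}$ in place of $B$. An orthonormal basis for the transformed right queries is $\Sigma_\circ^{1/2}X(X^{\mathsf T}\Sigma_\circ X)^{-1/2}$. After renaming, we may therefore assume

$$\Sigma=I+\Delta,\qquad\|\Delta\|\le\delta,\qquad\|X_{(j)}\|_F^2\le\frac\ell{1-\delta},$$

with $\Delta$ supported on $V_j\times V_j$.

*Step 3: simulating one answer.* Let $X_\perp,Y_\perp$ be orthonormal complements of $X,Y$, and put $K=X^{\mathsf T}\Sigma X$. Each query is determined by earlier answers. Conditioning on the past therefore amounts to conditioning on the linear measurements $BX$ and $Y^{\mathsf T}B$. Given the past, the rows of $Y_\perp^{\mathsf T}B$ are independent $\mathsf N(0,\Sigma)$ vectors, each conditioned on its product with $X$.

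All covariances below have spectrum in $[1-\delta,1+\delta]$. For such covariances,

$$\mathrm{KL}\big(\mathsf N(a,S)\,\|\,\mathsf N(a',S')\big)=O\big(\|a-a'\|^2+\|S-S'\|_F^2\big).$$

For a left query $y$, the vector $z=X^{\mathsf T}B^{\mathsf T}y$ is already known. Put $J=X_\perp^{\mathsf T}\Delta X$, so that $\|J\|_F^2=O(\ell)$. The new part of the answer is

$$X_\perp^{\mathsf T}B^{\mathsf T}y\sim\mathsf N\big(JK^{-1}z,\ X_\perp^{\mathsf T}\Sigma X_\perp-JK^{-1}J^{\mathsf T}\big).$$

The simulator returns $X_\perp^{\mathsf T}a$ instead. Here $a\sim\mathsf N(0,\Sigma)$ is a fresh sample, padded with independent standard Gaussians. The divergence of the simulated answer from the true one is $O(\ell(1+\|z\|^2))$.

For a right query $x$, put $c=X^{\mathsf T}\Delta x$. Both $\|c\|$ and $|x^{\mathsf T}\Delta x|$ are $O(\ell)$. The new part of the answer is

$$h=Y_\perp^{\mathsf T}Bx\sim\mathsf N\big(Y_\perp^{\mathsf T}BXK^{-1}c,\ (1+x^{\mathsf T}\Delta x-c^{\mathsf T}K^{-1}c)I\big).$$

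The simulator returns a standard Gaussian vector. The divergence is $O(\ell^2(m+\|Y_\perp^{\mathsf T}BX\|_F^2))$.

*Step 4: summing the errors.* Let $V$ be the sum of $\|h\|^2$ over all right queries. Under the simulated law, $\mathbb EV\le mQ$.

Each column of $Y_\perp^{\mathsf T}BX$ is a projection of an earlier $h$, so $\|Y_\perp^{\mathsf T}BX\|_F^2\le V$. The left queries made after a given right query read orthonormal coordinates of its $h$, so $\sum\|z\|^2\le V$. By the chain rule, the divergence of the simulated transcript from the true one is

$$O(\ell mQ+\ell^2mQ^2).$$

Since $\ell mQ\le\alpha^2/C_\delta$, Pinsker's inequality bounds the total variation by $\alpha$ when $C_\delta$ is large. ∎

*Proof of Theorem IV.3.* Let $g$ be the indicator vector of the roots, and let $\eta>0$ be a small constant. Draw $B$ from $\mathbb P_j$ and set

$$A=\begin{pmatrix}B/\sqrt m\\ \tau g^{\mathsf T}\end{pmatrix},\qquad b=\begin{pmatrix}0\\1/\tau\end{pmatrix},\qquad\tau^2=\frac{\eta(1-\delta)}N.$$

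Then $F(x)=g^{\mathsf T}x-\frac12\|Ax\|^2$. A product with $A$ or $A^{\mathsf T}$ costs one product with $B$ or $B^{\mathsf T}$.

Take $m=O(k\log n)$ large enough. With probability $0.99$, all $tk$-sparse $x$ satisfy

$$(1-\eta)x^{\mathsf T}\Sigma x\le\|Ax\|^2\le(1+2\eta)x^{\mathsf T}\Sigma x.$$

For small $\eta$, this implies the WRSC promise. A suitable multiple of $\Gamma_j^{-1}e$ shows that $\mathrm{OPT}\ge\mu_1/(2(1+2\eta))$.

A $tk$-connected vector meets at most one block. If it misses $V_j$, it has $F(x)\le\mu_0/(2(1-\eta))$, which is less than $\gamma\,\mathrm{OPT}$ for small $\eta$. The algorithm thus identifies $j$ with probability at least $0.99\cdot\frac23>0.6$. Apply Lemma IV.4. ∎

## V. Applications to Paths, Grids and Trees

By the *caterpillar* we mean the following tree, where $D=\lceil n^{2/5}\rceil$. Choose $\lfloor n/(2D)\rfloor$ nodes spaced $D$ apart on a path, and attach $D$ leaves to each. The length of the path is chosen so that there are $n$ nodes in total.

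**Theorem V.1.** Fix $\delta,\gamma\in(0,1)$ and $t\ge1$, and let $n\ge k^6$ be sufficiently large. Finding a $(\gamma,t)$-solution for least squares requires the following numbers of products, even if WRSC holds on all sets of $tk$ nodes.

- (a) If $\gamma>\gamma_1$, then $\Omega(\log n)$ on the path, the square grid and the caterpillar.
- (b) If $\gamma>\gamma_L$ with $L\ge2$, then $\Omega(k^{1-1/L})$ on the path.
- (c) If $\gamma>\gamma_2$, then $\Omega(k\log n)$ on the caterpillar.
- (d) If $\gamma>\gamma_2$, then $\Omega(k/\log^{3/2}k)$ on the square grid.

We first construct two pairs of distributions. In the next lemma, $\gamma_L,\rho_L,p_L$ are evaluated at $\delta'$ in place of $\delta$.

**Lemma V.2.** Let $L\ge2$ and $k\ge4L$. There are distributions $\Pi_0,\Pi_1$ on $k\times k$ matrices that satisfy conditions 1 and 2 of Definition IV.1, with $\mu_0/\mu_1=\gamma_L$, such that

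$$\mathrm{TV}(\mathcal P_0^q,\mathcal P_1^q)=O\Big(\sqrt{q^L/k^{L-1}}\Big).$$

*Proof.* *Step 1: matching moments.* For $0\le a\le L$, put

$$\lambda_a=1-\delta'\cos\frac{a\pi}L,\qquad c_a=\prod_{b\ne a}(\lambda_a-\lambda_b)^{-1}.$$

The $c_a$ alternate in sign. The divided difference $\sum_ac_ap(\lambda_a)$ vanishes for every polynomial $p$ of degree less than $L$.

Let $\kappa=2/\sum_a|c_a|$. Let $w^1$ put mass $\kappa|c_a|$ on each even $a$, and let $w^0$ do the same on each odd $a$. Both are probability vectors, and $w^1-w^0=(-1)^L\kappa c$.

Set $\mu_i=\sum_aw^i_a/\lambda_a$. By (5), $p_L(\lambda_a)=(1-(-1)^a\rho_L)/\lambda_a$. Since $p_L$ has degree $L-1$, we obtain $(1-\rho_L)\mu_1=(1+\rho_L)\mu_0$. Thus $\mu_0/\mu_1=\gamma_L$.

*Step 2: the distributions.* Form a $k\times k$ diagonal matrix $\mathsf D$. Its first entries, indexed $0,\dots,L$, are $\lambda_0,\dots,\lambda_L$. For each $a=2,\dots,L$, it has a further group $\mathcal G_a$ of

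$$k'=\Big\lfloor\frac{k-L-1}{L-1}\Big\rfloor\ge\frac k{2L}$$

entries equal to $\lambda_a$. Any remaining entries equal $1$.

For a probability vector $w$, let $O$ be uniform among orthogonal matrices with $Oe=\sum_a\sqrt{w_a}\,e_a$, and put $\Gamma=O^{\mathsf T}\mathsf DO$. Then $e^{\mathsf T}\Gamma^{-1}e=\sum_aw_a/\lambda_a$. Let $\Pi_i$ be the law of $\Gamma$ for $w=w^i$.

The sample matrix is $M=Z\mathsf D^{1/2}O$, where the columns $z_l\in\mathbb R^q$ of $Z$ are independent standard Gaussians. Its law is invariant under right multiplication by orthogonal matrices that fix $e$. Its orbit under this group is determined by

$$u=Me=\sum_{a=0}^L\beta_az_a,\qquad K=MM^{\mathsf T}=\sum_l\mathsf D_{ll}z_lz_l^{\mathsf T},$$

where $\beta_a=\sqrt{w_a\lambda_a}$. Given $(u,K)$, the matrix $M$ is uniform on its orbit for every $w$. It therefore suffices to compare the two laws of $(u,K)$.

*Step 3: an interpolation identity.* Take $w=(1-\tau)w^0+\tau w^1$, and write $u_\tau$ for $u$. For a real vector $y$ and a real symmetric matrix $\Theta$, put

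$$\chi_\tau=\exp\big(\mathrm i\,y^{\mathsf T}u_\tau+\tfrac{\mathrm i}2\operatorname{tr}\Theta K\big),\qquad\phi(\tau)=\mathbb E\chi_\tau,\qquad R_a=(I-\mathrm i\lambda_a\Theta)^{-1}.$$

Gaussian integration gives

$$\phi(\tau)=\prod_l\det(I-\mathrm i\mathsf D_{ll}\Theta)^{-1/2}\cdot\exp\Big(-\frac12\sum_aw_a\lambda_a\,y^{\mathsf T}R_ay\Big).$$

The divided difference of $\lambda/(1-\zeta\lambda)$ at $\lambda_0,\dots,\lambda_L$ equals $\zeta^{L-1}/\prod_a(1-\zeta\lambda_a)$. Hence

$$\phi'(\tau)=-\frac{(-1)^L\kappa}2\;y^{\mathsf T}(\mathrm i\Theta)^{L-1}R_0\cdots R_L\,y\;\phi(\tau).\tag{6}$$

Now define

$$E_a=\frac1{k'}\sum_{l\in\mathcal G_a}(z_lz_l^{\mathsf T}-I),\qquad\Xi=z_0^{\mathsf T}E_2\cdots E_Lz_1.$$

In the Gaussian integral defining $\phi$, inserting $z_a$ with $a\in\{0,1\}$ produces the factor $\mathrm i\beta_aR_ay$. Inserting $E_a$ produces $R_a-I=\mathrm i\lambda_a\Theta R_a$. The factors of $\Xi$ use disjoint sets of columns, so

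$$\mathbb E[\Xi\chi_\tau]=-\beta_0\beta_1\lambda_2\cdots\lambda_L\;y^{\mathsf T}(\mathrm i\Theta)^{L-1}R_0\cdots R_L\,y\;\phi(\tau).\tag{7}$$

The product $\beta_0\beta_1$ is a positive constant times $\sqrt{\tau(1-\tau)}$. Comparing (6) with (7) gives a real constant $C$, depending only on $L$ and $\delta'$, such that

$$\phi(1)-\phi(0)=C\int_0^1\frac{\mathbb E[\Xi\chi_\tau]}{\sqrt{\tau(1-\tau)}}\,d\tau.$$

Both sides are Fourier transforms of finite signed measures. By uniqueness, every measurable set $\mathcal E$ satisfies

$$\Pr[(u_1,K)\in\mathcal E]-\Pr[(u_0,K)\in\mathcal E]=C\int_0^1\frac{\mathbb E[\Xi\,\mathbf 1\{(u_\tau,K)\in\mathcal E\}]}{\sqrt{\tau(1-\tau)}}\,d\tau.$$

The total variation is therefore at most $\pi|C|\sqrt{\mathbb E\,\Xi^2}$. Finally, $\mathbb EE_a^2=\frac{q+1}{k'}I$, so independence gives $\mathbb E\,\Xi^2=q\big(\frac{q+1}{k'}\big)^{L-1}$. ∎

**Lemma V.3.** Let $\theta\perp e$ be a random unit vector, and let $\theta'$ be an independent copy. Take $\Gamma=I$ under $\Pi_0$, and $\Gamma=I+\delta'(e\theta^{\mathsf T}+\theta e^{\mathsf T})$ under $\Pi_1$. Then $\mu_0/\mu_1=1-\delta'^2$, and $\Gamma^{-1}e$ is supported on the root and $\operatorname{supp}(\theta)$. There is no $\frac1{100}$-test on $q$ samples if

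$$\mathbb E\exp\big(q'\langle\theta,\theta'\rangle\big)\le3,\qquad\text{where }q'=q/(1-\delta^2).\tag{8}$$

*Proof.* Under $\Pi_1$ we have $\Gamma^{-1}e=(e-\delta'\theta)/(1-\delta'^2)$, which gives the first two claims.

Under $\mathsf N(0,I)$, the likelihood ratios of $\mathsf N(0,I+\Delta)$ and $\mathsf N(0,I+\Delta')$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. Here $\Delta\Delta'=\delta'^2(\langle\theta,\theta'\rangle ee^{\mathsf T}+\theta\theta'^{\mathsf T})$. The second moment of $d\mathcal P_1^q/d\mathcal P_0^q$ is thus

$$\mathbb E\big(1-\delta'^2\langle\theta,\theta'\rangle\big)^{-q}\le1+\mathbb E\exp\big(q'\langle\theta,\theta'\rangle\big)\le4.$$

By Cauchy–Schwarz, a $\frac1{100}$-test would give $\frac14\le4\cdot\frac3{100}$, which is false. ∎

*Proof of Theorem V.1.* By continuity, choose $\delta'<\delta$ so that the relevant threshold, evaluated at $\delta'$, is still below $\gamma$. Every planting below has $N=\Omega(n^{3/5})$ blocks: there is room for $\Omega(n/k)$ on the path, $\Omega(n/k^2)$ on the grid, and $\Omega(n^{3/5})$ on the caterpillar. Let $Q$ be the number of products.

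(a) Use single-node blocks, with $\Gamma=1+\delta'$ under $\Pi_0$ and $\Gamma=1-\delta'$ under $\Pi_1$. We may assume $Q\le\log n$. Since $k\le n^{1/6}$, Theorem IV.3 applies with $\alpha=n^{-1/10}$. The likelihood ratio is at most $\gamma_1^{-1/2}$ per sample. Hence $\frac12\le3\alpha\gamma_1^{-Q/2}$, so $Q=\Omega(\log n)$.

Part (a) covers bounded $k$, so assume from now on that $k$ is large. We may also assume $Q\le k\log n$. Then $Q^2k\log n\le n^{1/2}\log^3n$, and Theorem IV.3 gives a $\frac1{100}$-test on $q=Q$ samples.

(b) Use intervals of $k$ nodes as blocks, with the distributions of Lemma V.2. The test forces total variation at least $0.47$. Hence $Q^L=\Omega(k^{L-1})$.

(c) A block is a path node together with its $D$ leaves. Let $\theta$ be the normalized indicator of $k-1$ uniformly chosen leaves. Then $\langle\theta,\theta'\rangle=J/(k-1)$, where the overlap $J$ satisfies

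$$\Pr[J\ge i]\le(k^2/D)^i\le n^{-i/15}.$$

If $q'\le(k-1)\ln n/30$, the expectation in (8) is at most $\sum_{i\ge0}n^{-i/30}\le3$. This contradicts Lemma V.3, so $Q=\Omega(k\log n)$.

(d) Let $h$ be the largest integer with $2h2^h+2\le k$, so that $2^h=\Omega(k/\log k)$. A block is a square of side $2^h$, together with a root just outside it and adjacent to its lower-left corner.

Split the square into four quadrants and keep a uniformly random pair. Repeat independently inside each kept square. After $h$ levels, $2^h$ nodes remain. Give $\theta$ independent uniform values $\pm2^{-h/2}$ on these nodes.

Join the lower-left corner of each kept square to that of its parent. Level $i$ uses $2^i$ paths of length at most $2\cdot2^{h-i}$. The root and $\operatorname{supp}(\theta)$ therefore lie in a connected set of at most $2h2^h+2\le k$ nodes.

The overlap $J$ of two independent supports is generation $h$ of a branching process. An individual has $0,1,2$ children with probabilities $\frac16,\frac23,\frac16$. The offspring generating function maps $1+a$ to $1+a+a^2/6$. Starting from $a=1/h$, induction shows that each of the $h$ iterations multiplies $a$ by at most $1+1/(3h)$. Thus $\mathbb E(1+1/h)^J\le1+2/h\le3$.

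If $q'\le2^h/\sqrt h$, averaging over the signs gives

$$\mathbb E\exp\big(q'\langle\theta,\theta'\rangle\big)=\mathbb E\cosh(q'2^{-h})^J\le\mathbb E\,e^{J/(2h)}\le\mathbb E(1+1/h)^J\le3.$$

This contradicts Lemma V.3. Hence $Q=\Omega(2^h/\sqrt h)=\Omega(k/\log^{3/2}k)$. ∎

Theorems III.1 and V.1 give the last two rows of Table I.

## VI. Related Work

**A. Structured sparse optimization.** Head and tail approximations are due to Hegde, Indyk and Schmidt [2], [3]. The extensions to nonlinear costs [1], [4], [5] have error floors like (2). Zhou and Sun [6] optimize over a convex hull of graph-sparse vectors, so their output need not be connected. We know of no earlier query lower bound for connected output.

For ordinary sparsity, Lin, Mirrokni and Woodruff [11] prove conditional hardness when the enlargement is a sublinear power of the condition number. Our query bounds hold for every constant enlargement and for condition numbers arbitrarily close to one.

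Our upper bounds adapt known methods to connected output. Theorem III.1(a) and (b) localize greedy and one-step feature selection [9], [10]. Part (c) uses the Hessian sketch [13].

**B. Matrix-vector and sample complexity.** The two-sided product model is studied in [15]. The lower bounds for linear systems in [16], [17] are large because of poor conditioning or high accuracy. Both quantities are constant here. Conditioning a Gaussian matrix on adaptive products is a standard technique [16], [18].

The closest technical precedent is the work of Kong and Valiant [14] on estimating explained variance from independent samples. The exponents $1-1/L$ arise in their estimator. They also prove a sample lower bound with exponent $1-1/\log(1/\varepsilon)$ at accuracy $\varepsilon$. Lemma V.2 is a version of that phenomenon with the exact ratio for each $L$, proved directly. Theorem IV.3 transfers it to adaptive optimization. Bounding a likelihood ratio through the overlap of two random supports, as in Lemma V.3, is standard in detection theory [19].

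## VII. Conclusion

With connected output, the error floor of Graph-IHT and Graph-GHTP cannot be removed while keeping their geometric rate, for any constant enlargement of the support. For general costs, the limit of a constant number of queries is the ratio $(1-\delta)/(1+\delta)$. For least squares, the limit of $O(\log n)$ products is $1-\delta^2$, and the cost beyond it depends on the graph.

These are worst-case query bounds for optimization. They do not give running-time lower bounds for explicitly stored matrices, and they do not preclude fast estimation when the floor is small. The least-squares lower bounds assume $n\ge k^6$. Larger $k$, the behavior exactly at the thresholds, and the remaining logarithmic factors are left open.

## References

[1] B. Zhou and F. Chen. Technical report: Graph-structured sparse optimization for connected subgraph detection. arXiv:1609.09864, 2016.

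[2] C. Hegde, P. Indyk and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. ICML, 2015.

[3] C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. IEEE Trans. Inf. Theory, 2015.

[4] F. Chen and B. Zhou. Technical report: A generalized matching pursuit approach for graph-structured sparsity. arXiv:1612.03364, 2016.

[5] B. Zhou, F. Chen and Y. Ying. Stochastic iterative hard thresholding for graph-structured sparsity optimization. ICML, 2019.

[6] B. Zhou and Y. Sun. Approximate Frank-Wolfe algorithms over graph-structured support sets. ICML, 2022.

[7] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NIPS, 2014.

[8] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. ICML, 2022.

[9] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

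[10] E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. Ann. Statist., 2018.

[11] H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[12] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[13] M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. JMLR, 2016.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[15] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

[16] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

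[17] M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[18] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[19] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist., 2008.
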